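\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Om}{\Omega}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\ou}{\overline{u}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diver}{div}

\begin{document}

\title[Convergence of primal-dual gap adaptivity]{Convergence of adaptive mesh refinement driven by the primal-dual gap for total variation minimization}
\author{Claude}
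\date{Autonomous unpublished manuscript}

\begin{abstract}
The local contributions to the primal-dual gap are commonly used to steer mesh refinement for the Rudin-Osher-Fatemi problem. We prove that this method converges, without any additional refinement or regularity assumption. The result covers conforming, elementwise affine discretizations on polyhedral Lipschitz domains in dimension $d\ge2$. It holds for every marking strategy that selects an element with a nearly maximal indicator, in particular for D\"orfler marking with minimal cardinality. For every datum in $L^2$ the gap tends to zero, provided that the solver tolerances tend to zero and that the datum is integrated exactly or its oscillation is added to the indicators. The same holds for a class of convex functionals of linear growth that includes anisotropic total variations and the Huber and area functionals. The conditions on the dimension and on the marking cannot be omitted. For every bulk parameter in $(0,1)$ the method can converge to a wrong limit if $d=1$, and also if $d=2$ and the marked sets are minimal only up to a constant factor.
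\end{abstract}

\maketitle

\section{Introduction}

Variational models whose solutions are allowed to jump often consist in the minimization of
\[
E(v)=\int_\Om\phi(Dv)+\frac\alpha2\|v-g\|_{L^2(\Om)}^2
\]
among functions of bounded variation, with a convex integrand $\phi$ of linear growth. The choice $\phi(a)=|a|$ gives the Rudin-Osher-Fatemi (ROF) model \cite{ROF}. Since jumps occupy a small and unknown part of the domain, it is natural to approximate minimizers on adaptively refined meshes.

Convex duality provides an error estimator that requires no differentiability, cf.~\cite{Rep}. If $D$ is the dual functional, the gap $E(v_h)-D(q_h)$ bounds the energy error of $v_h$, and it is a sum of nonnegative element contributions. Bartels \cite{Bar15} used these contributions as refinement indicators for the ROF problem. Bartels and Milicevic \cite{BM} combined them with Brezzi-Douglas-Marini elements for the dual variable and with D\"orfler marking, and they observed better convergence rates than for uniform refinement. Further adaptive schemes have been studied numerically in \cite{BTW,BK,AHL}. In \cite{BTW} a nearly linear rate is proven for Crouzeix-Raviart elements on meshes that are graded a priori, for piecewise constant solutions with a suitable Lipschitz continuous dual solution. Local efficiency of gap indicators is established in \cite{Gaz} under a condition that is verified for uniformly convex integrands. We are not aware of a proof that the adaptive method of \cite{Bar15,BM} converges.

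For energies of superlinear growth, adaptive methods are known to converge in many cases. We refer to \cite{Vee,DK} for the nonlinear Laplace equation and to \cite{Car,OP} for more general convex problems. A flexible approach for linear problems, which goes back to \cite{BV} and was developed in \cite{MSV,Sie}, divides the domain into a part where refinement stops and a part where the mesh size tends to zero. The marking strategy takes care of the first part and a density argument of the second. In \cite{FP} this approach is applied to least-squares functionals, of which the gap is a nonlinear relative.

Linear growth causes two difficulties. First, gradients concentrate. A layer of arbitrarily small elements can carry a fixed share of the gap, and refining this layer need not reduce it. Second, the usual approximation of a jump with nearly optimal energy spreads the jump over a layer that is much wider than the elements, cf.~\cite{Bar12}. A mesh that is refined only towards the jump set need not contain such layers. It is therefore not clear that the limit of the adaptive spaces contains a minimizing sequence for $E$, even if the mesh size tends to zero at every point where the minimizer is not locally constant.

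In this paper we show that the method nevertheless converges. Let $d\ge2$ and $g\in L^2(\Om)$, and suppose that in every step an element with a nearly maximal indicator is refined. This is the case for the minimal D\"orfler sets used in \cite{BM}. Theorem~\ref{thm:main} then states that the primal approximations, and the approximations reconstructed from the dual variable, converge in $L^2(\Om)$ to the minimizer for all integrands satisfying Assumption~\ref{ass:phi}. If $\phi$ is differentiable along rays, as is every norm, then the gap tends to zero as well. The algorithm thus reaches every prescribed tolerance after finitely many steps. We do not prove a rate of convergence.

The proof starts from the decomposition of the domain used in \cite{MSV,Sie} and has three further steps. We first show that the dual approximations converge to the correct limit. It follows that the error of the primal limit vanishes wherever refinement stops. By the fine properties of functions of bounded variation, the mesh is then asymptotically fine on at least one side of almost every point at which this error varies. A one-sided mollification produces competitors that force the error to be zero. Finally, a scaling argument excludes a remaining concentration of energy.

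The hypotheses differ from those familiar from elliptic problems. There the bulk criterion alone yields convergence, and the cardinality of the marked sets matters only for rates and only up to a constant factor, cf.~\cite{Doe,CFPP}. For the ROF problem on a square we construct marked sets that satisfy the bulk criterion, are minimal up to a constant factor, and lead to a wrong limit. In one dimension even minimal sets can lead to a wrong limit, see Theorem~\ref{thm:counter}.

The outline is as follows. Section~\ref{sec:prelim} collects notation and known facts. Section~\ref{sec:alg} contains the algorithm, the main result and the construction of the limits. The dual and the primal approximations are analyzed in Sections~\ref{sec:dual} and~\ref{sec:primal}. Section~\ref{sec:rof} treats approximated data and Dirichlet conditions, which occur in the experiments of \cite{BM}, and presents the counterexamples.

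\section{Preliminaries}\label{sec:prelim}

\subsection{Function spaces and convex analysis}

Let $\Om\subset\R^d$ be a bounded polyhedral Lipschitz domain. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Om)$, and $B_r(x)$ for open balls. The space $H_{\rm N}(\diver;\Om)$ consists of the fields in $H(\diver;\Om)$ with vanishing normal trace. The restriction of a measure $\sigma$ to a set $A$ is denoted by $\sigma|_A$, and measures on $\Om$ are also regarded as measures on $\oO$. Generic constants $c$ do not depend on the refinement level.

\begin{assumption}\label{ass:phi}
There are a compact convex set $K\subset\R^d$ with the origin in its interior and a continuous convex function $\phi^*:K\to\R$ with $\phi^*(0)=0$ such that
\[
\phi(a)=\max_{b\in K}\big(a\cdot b-\phi^*(b)\big).
\]
\end{assumption}

The function $\phi$ is then nonnegative, convex and Lipschitz continuous, and $\phi(a)\ge|a|/c-c$. We call it \emph{radially differentiable} if $t\mapsto\phi(ta)$ is differentiable on $(0,\infty)$ for every $a\in\R^d$. All norms, the Huber function and the area integrand $(1+|a|^2)^{1/2}-1$ satisfy the assumption and are radially differentiable.

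For $v\in BV(\Om)$ with $Dv=\nabla v\dd x+D^sv$ we use the measure
\[
\phi(Dv)=\phi(\nabla v)\dd x+\phi^\infty\Big(\frac{\dd D^sv}{\dd|D^sv|}\Big)|D^sv|,
\qquad \phi^\infty(a)=\max_{b\in K}a\cdot b.
\]
Given $\alpha>0$ and $g\in L^2(\Om)$ we set
\[
G(v)=\frac\alpha2\|v-g\|^2,\qquad E(v)=\phi(Dv)(\Om)+G(v),
\]
with $E(v)=\infty$ for $v\in L^2(\Om)\setminus BV(\Om)$. The unique minimizer of $E$ is denoted by $u$. For $q\in H_{\rm N}(\diver;\Om)$ with values in $K$ we define
\begin{align*}
L(v,q)&=-(\diver q,v)-\int_\Om\phi^*(q)\dd x+G(v),\\
D(q)&=-\int_\Om\phi^*(q)\dd x-\frac1{2\alpha}\|\diver q\|^2-(\diver q,g),
\end{align*}
so that
\begin{equation}\label{eq:LD}
L(v,q)=D(q)+\frac\alpha2\|v-g-\alpha^{-1}\diver q\|^2.
\end{equation}
We use the following known facts, cf.~\cite{DT,AFP}.

\begin{itemize}
\item[(F1)] For $v\in L^2(\Om)$ we have $E(v)=\sup\{L(v,q):q\in C_c^\infty(\Om;K)\}$.
\item[(F2)] If $v_j\to v$ in $L^1(\Om)$ and $\phi(Dv_j)$ converges weakly-$*$ to a finite measure $\mu$ on $\oO$, then $\mu\ge\phi(Dv)$.
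\item[(F3)] Every $v\in BV(\Om)\cap L^2(\Om)$ has a compactly supported extension in $BV(\R^d)\cap L^2(\R^d)$ with $|Dv|(\partial\Om)=0$. For every smooth, compactly supported probability density $\rho$, Jensen's inequality $\phi(\nabla(\rho*v))\le\rho*\phi(Dv)$ holds.
\item[(F4)] If $w$ has bounded variation, then for $|Dw|$-almost every $x$ there are an open half-space $P$ with $x\in\partial P$ and a number $a\neq0$ such that
\[
\lim_{r\to0}r^{-d}\int_{P\cap B_r(x)}|w-a|\dd y=0.
\]
\end{itemize}
To obtain (F4), recall that $|Dw|$-almost every point is a jump point or a point with an approximate limit \cite[Lem.~3.76, Thm.~3.78]{AFP}. At a jump point one of the one-sided limits is nonzero. The set on which the approximate limit exists and equals zero is $|Dw|$-negligible \cite[Prop.~3.92]{AFP}.

Integration by parts shows that $L(v,q)\le E(v)$ for smooth $v$, and (F3) extends this to all $v$. With \eqref{eq:LD} we obtain the weak duality relation $D(q)\le E(v)$.

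\subsection{Finite element spaces}

We consider conforming, uniformly shape regular triangulations $\cT_0,\cT_1,\dots$ of $\Om$ into closed simplices, where $\cT_{k+1}$ is a refinement of $\cT_k$. Each new element is assumed to have at most half the volume of the element from which it arises. Newest vertex bisection has these properties. We write $h_T$ for the diameter of $T\in\cT_k$ and $\omega_T$ for the union of the elements of $\cT_k$ that touch $T$. If $d\ge2$, touching elements have comparable diameters.

The space $X_k$ consists of the continuous, elementwise affine functions on $\cT_k$, and $X_\infty=\bigcup_kX_k$. For the dual variable we fix one of the two choices in \cite{BM}. Thus $Y_k$ consists either of all elementwise affine fields in $H_{\rm N}(\diver;\Om)$, which gives the Brezzi-Douglas-Marini space, or of the continuous ones among them. The fields in $Y_k$ with values in $K$ form the set $Y_k^K$. All these sets increase with $k$.

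The nodal interpolation operator is denoted by $\cI_k$, and $\widehat\cI_k$ is its elementwise version for discontinuous functions. We also need a Scott-Zhang type operator $J_k:L^1(\Om)\to X_k$, cf.~\cite{SZ}. For each node we choose an adjacent element, project onto affine functions on this element in the $L^2$ sense, and evaluate at the node. The operator $J_k$ is locally $L^2$ stable. It satisfies $J_kv=v$ on $T$ if $v$ is continuous and elementwise affine on $\omega_T$, and
\begin{equation}\label{eq:SZ}
\begin{split}
\|v-J_kv\|_{L^2(T)}&\le ch_T\|\nabla v\|_{L^2(\omega_T)},\\
\|\nabla(v-J_kv)\|_{L^1(T)}&\le ch_T^{l-1}\|\nabla^lv\|_{L^1(\omega_T)},\qquad l=1,2.
\end{split}
\end{equation}

\section{Adaptive algorithm}\label{sec:alg}

\subsection{Formulation and main result}

\begin{algorithm}\label{alg}
Choose $\cT_0$, a constant $c_M\ge1$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. For $k=0,1,\dots$ carry out the following steps.
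\begin{enumerate}
\item Compute $u_k\in X_k$ and $p_k\in Y_k^K$ with
\[
E(u_k)\le\min_{X_k}E+\varepsilon_k,\qquad D(p_k)\ge\max_{Y_k^K}D-\varepsilon_k,
\]
and set $\ou_k=g+\alpha^{-1}\diver p_k$.
\item For $T\in\cT_k$ compute the nonnegative indicator
\[
\eta_k(T)^2=\int_T\phi(\nabla u_k)+\phi^*(p_k)-p_k\cdot\nabla u_k\dd x+\frac\alpha2\|u_k-\ou_k\|_{L^2(T)}^2.
\]
\item Choose $\cM_k\subset\cT_k$ with
\begin{equation}\label{eq:mark}
\max_{T\in\cT_k}\eta_k(T)\le c_M\max_{T\in\cM_k}\eta_k(T).
\end{equation}
\item Generate $\cT_{k+1}$ by refining at least the elements of $\cM_k$.
\end{enumerate}
\end{algorithm}

Maxima and suprema over empty sets are understood to be zero. Integration by parts, weak duality and the strong convexity of $G$ give the a posteriori estimate
\[
\frac\alpha2\|u-u_k\|^2\le E(u_k)-E(u)\le E(u_k)-D(p_k)=\sum_{T\in\cT_k}\eta_k(T)^2=:\eta_k^2.
\]

Condition \eqref{eq:mark} is a special case of the marking condition in \cite{MSV}. It holds whenever an element with the largest indicator is marked. It also holds for every set of minimal cardinality that satisfies D\"orfler's bulk criterion
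\begin{equation}\label{eq:bulk}
\sum_{T\in\cM_k}\eta_k(T)^2\ge\theta\eta_k^2,\qquad 0<\theta\le1.
\end{equation}
Indeed, if such a set has at most one element, then \eqref{eq:mark} holds with $c_M^2=1/\theta$. Otherwise no unmarked element can replace two marked ones, so that \eqref{eq:mark} holds with $c_M^2=2$.

\begin{theorem}[Convergence]\label{thm:main}
Let $d\ge2$ and $g\in L^2(\Om)$, and let $\phi$ satisfy Assumption~\ref{ass:phi}. Then the output of Algorithm~\ref{alg} satisfies
\[
\|u-u_k\|\to0,\qquad\|u-\ou_k\|\to0,\qquad D(p_k)\to E(u).
\]
If $\phi$ is radially differentiable, in particular for the ROF problem, then also
\[
E(u_k)\to E(u),\qquad\eta_k\to0.
\]
\end{theorem}

The theorem follows from Propositions~\ref{prop:dual}, \ref{prop:primal} and~\ref{prop:gap}. We assume $d\ge2$ until the end of Section~\ref{sec:primal}.

\subsection{Limits of the meshes and of the iterates}

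Following \cite{MSV} we let $\cT^+$ be the set of elements that belong to $\cT_k$ for all sufficiently large $k$, and we define
\[
\Om^+=\bigcup_{T\in\cT^+}T,\qquad\Om^0=\oO\setminus\Om^+,\qquad
\delta_k=\max_{T\in\cT_k\setminus\cT^+}h_T.
\]

\begin{lemma}\label{lem:mesh}
We have $\delta_k\to0$. If $T\in\cT^+$ and $k$ is large, all elements of $\cT_k$ that touch $T$ belong to $\cT^+$. In particular, $\Om^+$ is relatively open in $\oO$, and each of its points has a neighborhood that meets only finitely many elements of $\cT^+$.
\end{lemma}

\begin{proof}
By shape regularity and the reduction of volumes, only finitely many simplices in $\bigcup_k\cT_k$ have a diameter above a given positive number. Those that are not in $\cT^+$ eventually disappear, so that $\delta_k\to0$. Elements touching $T$ have diameter at least $h_T/c$, which exceeds $\delta_k$ for large $k$.
\end{proof}

We set $E_\infty=\inf_{X_\infty}E$ and $D_\infty=\sup_k\max_{Y_k^K}D$. Then $E(u_k)\to E_\infty$, $D(p_k)\to D_\infty$ and $D_\infty\le E(u)\le E_\infty$.

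\begin{lemma}\label{lem:limits}
There exist $u_\infty\in BV(\Om)\cap L^2(\Om)$ and $\ou_\infty\in L^2(\Om)$ with $u_k\to u_\infty$ and $\ou_k\to\ou_\infty$ in $L^2(\Om)$. If $q_k\in Y_k^K$ and $\|\diver q_k\|$ is bounded, then
\begin{equation}\label{eq:vi}
\limsup_{k\to\infty}L(\ou_\infty,q_k)\le D_\infty.
\end{equation}
\end{lemma}

\begin{proof}
Comparison with the admissible midpoints $(u_j+u_k)/2$ and $(p_j+p_k)/2$ yields
\begin{align*}
\frac\alpha4\|u_j-u_k\|^2&\le E(u_j)+E(u_k)-2E_\infty,\\
\frac\alpha4\|\ou_j-\ou_k\|^2&\le2D_\infty-D(p_j)-D(p_k).
\end{align*}
Hence both sequences converge. Since $\|\nabla u_k\|_{L^1(\Om)}$ is bounded, $u_\infty$ has bounded variation. For $0<t<1$, the convexity of $\phi^*$ and \eqref{eq:LD} imply
\begin{align*}
D_\infty&\ge D\big((1-t)p_k+tq_k\big)\\
&\ge(1-t)D(p_k)+tL(\ou_k,q_k)-\frac{t^2}{2\alpha}\|\diver(q_k-p_k)\|^2.
\end{align*}
We let $k\to\infty$, divide by $t$ and let $t\to0$ to obtain \eqref{eq:vi}.
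\end{proof}

The next lemma is the only place where the marking strategy enters. It rests on the fact that for $d\ge2$ the variation of $u_k$ cannot concentrate on a single small element.

\begin{lemma}\label{lem:ind}
We have $\max_{T\in\cT_k}\eta_k(T)\to0$. The function $u_\infty$ is continuous and elementwise affine on $\Om^+$, and it coincides there with $\ou_\infty$. For every $T\in\cT^+$ we have
\begin{equation}\label{eq:local}
\int_Tp_k\cdot\nabla u_\infty-\phi^*(p_k)\dd x\to\int_T\phi(\nabla u_\infty)\dd x.
\end{equation}
\end{lemma}

\begin{proof}
The set $K$ and the function $\phi^*$ are bounded. An inverse estimate therefore gives
\[
\eta_k(T)^2\le c|T|+ch_T^{d/2-1}\|u_k\|_{L^2(T)}+\frac\alpha2\|u_k-\ou_k\|_{L^2(T)}^2.
\]
Marked elements do not belong to $\cT^+$ and thus have diameter at most $\delta_k$. The functions $u_k^2$ and $\ou_k^2$ are equi-integrable by Lemma~\ref{lem:limits}. Since $d\ge2$, the right-hand side tends to zero uniformly for $T\in\cM_k$, and \eqref{eq:mark} yields the first assertion. On each $T\in\cT^+$ the affine functions $u_k|_T$ converge in every norm. The remaining assertions now follow from $\eta_k(T)\to0$.
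\end{proof}

\section{Convergence of the dual approximations}\label{sec:dual}

Nodal interpolation preserves the pointwise constraint of the dual problem. This allows us to combine the discrete solution on $\Om^+$ with an arbitrary smooth field on $\Om^0$.

\begin{proposition}[Dual convergence]\label{prop:dual}
We have $\ou_\infty=u$ and $D_\infty=E(u)$.
\end{proposition}

\begin{proof}
Fix $q\in C_c^\infty(\Om;K)$ and a finite set $\cF\subset\cT^+$. For large $k$ let $\chi\in X_k$ be equal to one at the vertices of the elements of $\cF$ and zero at all other nodes. By Lemma~\ref{lem:mesh}, $\chi$ does not depend on $k$ and is supported in finitely many elements of $\cT^+$. We set
\[
q_k=\widehat\cI_k\big(\chi p_k+(1-\chi)q\big)=\cI_kq+r_k,\qquad r_k=\widehat\cI_k\big(\chi(p_k-q)\big).
\]
The normal component of $q_k$ on a side is determined by its values at the vertices of that side. These agree for the two adjacent elements and vanish on boundary sides. Moreover, $q_k$ is continuous if $p_k$ is, and its vertex values belong to $K$. Hence $q_k\in Y_k^K$. The functions $\diver q_k$ are bounded in $L^\infty(\Om)$, so that \eqref{eq:vi} applies.

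With $w=u_\infty-\ou_\infty$ we have
\begin{align*}
L(\ou_\infty,q_k)-L(\ou_\infty,q)={}&(\diver(q_k-q),w)-(\diver(q_k-q),u_\infty)\\
&-\int_\Om\phi^*(q_k)-\phi^*(q)\dd x.
\end{align*}
On $\Om^0$ we have $q_k=\cI_kq$, with $|\cI_kq-q|\le c\delta_k^2$ everywhere and $|\diver(\cI_kq-q)|\le c\delta_k$ almost everywhere. Since $w$ vanishes on $\Om^+$, the first term on the right-hand side tends to zero.

The field $\cI_kq-q$ is Lipschitz continuous and vanishes on $\partial\Om$, and $\nabla u_j\to\nabla u_\infty$ on the support of $r_k$. Integration by parts thus gives
\[
-(\diver(q_k-q),u_\infty)=\int_\Om(\cI_kq-q)\cdot\dd Du_\infty+\int_{\Om^+}r_k\cdot\nabla u_\infty\dd x.
\]
The contribution of $\Om^0$ to the first integral tends to zero, and $Du_\infty=\nabla u_\infty\dd x$ on $\Om^+$. Using also the uniform continuity of $\phi^*$ we arrive at
\[
L(\ou_\infty,q_k)-L(\ou_\infty,q)=\int_{\Om^+}(q_k-q)\cdot\nabla u_\infty-\phi^*(q_k)+\phi^*(q)\dd x+o(1).
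\]
On $T\in\cF$ we have $q_k=p_k$. By \eqref{eq:local} and the definition of $\phi$, the integral over $T$ has a nonnegative limit. On the remaining elements the integrand is bounded in modulus by $c(1+|\nabla u_\infty|)$, where $c$ depends only on $K$ and $\phi^*$. With \eqref{eq:vi} we deduce that
\[
L(\ou_\infty,q)\le D_\infty+c\sum_{T\in\cT^+\setminus\cF}\int_T1+|\nabla u_\infty|\dd x.
\]
The sum tends to zero as $\cF$ exhausts $\cT^+$. Taking the supremum over $q$ and using (F1) we find
\[
E(\ou_\infty)\le D_\infty\le E(u).
\]
The assertion follows from the uniqueness of the minimizer.
\end{proof}

\section{Convergence of the primal approximations}\label{sec:primal}

Let $V$ be the space of functions in $BV(\Om)\cap L^2(\Om)$ that are continuous and elementwise affine on $\Om^+$. Lemma~\ref{lem:ind} and Proposition~\ref{prop:dual} show that
\begin{equation}\label{eq:agree}
u,u_\infty\in V,\qquad u=u_\infty\quad\text{on }\Om^+.
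\end{equation}
The set $\Om^0$ may have positive measure and an irregular boundary, and the singular part of $Du$ may be concentrated on this boundary. We first identify points at which the energy can still be approximated without loss.

\subsection{Resolved points}

Throughout this section $r$ runs through the numbers $2^{-j}$, $j\in\mathbb N$. For $e\in\Z^d$ let $R_e$ be the Borel set of points $x\in\oO$ such that $B_r(x+re)\subset\Om$ for small $r$ and
\[
\lim_{r\to0}\ r^{-1}\sup\big\{h_T:T\in\cT^+,\ T\cap B_r(x+re)\neq\emptyset\big\}=0.
\]
At such a point the limit mesh is asymptotically fine in the direction $e$. We set
\[
R=\Om^+\cup\bigcup_{e\in\Z^d}R_e,\qquad Z=\oO\setminus R.
\]

\begin{lemma}\label{lem:Z}
The set $Z$ has Lebesgue measure zero. If $w\in BV(\Om)$ vanishes almost everywhere on $\Om^+$, then $|Dw|(Z)=0$.
\end{lemma}

\begin{proof}
Let $x\in\Om$, and let $P$ be an open half-space with $x\in\partial P$ such that
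\begin{equation}\label{eq:dens}
|\Om^+\cap P\cap B_r(x)|=o(r^d).
\end{equation}
Choose $e\in\Z^d$ with $B_{2r}(x+re)\subset P$ for all $r$. Suppose that $T\in\cT^+$ contains a point $y\in B_r(x+re)$ and that $h_T\ge\kappa r$ with $0<\kappa\le1$. Shrinking $T$ towards $y$ to diameter $\kappa r$ gives a subset of $\Om^+\cap B_{2r}(x+re)$ of measure at least $(\kappa r)^d/c$. For fixed $\kappa$ and small $r$ this contradicts \eqref{eq:dens}. Hence $x\in R_e$.

By Lebesgue's density theorem, \eqref{eq:dens} holds at almost every point of $\Om^0$. By (F4) it also holds at $|Dw|$-almost every point, since $|w-a|=|a|>0$ on $\Om^+$.
\end{proof}

\subsection{Recovery sequences}

We call a finite nonnegative measure $\sigma$ on $\oO$ \emph{attainable} for $v\in V$ if there are $v_j\in X_\infty$ with $v_j\to v$ in $L^2(\Om)$ and
\[
\limsup_{j\to\infty}\int_\Om\psi\,\phi(\nabla v_j)\dd x\le\int_{\oO}\psi\dd\sigma
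\qquad\text{for all }\psi\in C(\oO),\ \psi\ge0.
\]

\begin{lemma}[One-sided mollification]\label{lem:recovery}
For $v\in V$ and $e\in\Z^d$ there is a constant $c$ such that the measure
\[
\sigma_e=\phi(Dv)+c\,|Dv|\big|_{\Om^0\setminus R_e}
\]
is attainable for $v$.
\end{lemma}

\begin{proof}
We extend $v$ according to (F3), take a smooth probability density $\rho$ supported in $B_1(0)$, and define
\[
v^r(y)=r^{-d}\int_{\R^d}\rho\Big(\frac{y-x-re}{r}\Big)v(x)\dd x.
\]
This moves the variation located at $x$ into the ball $B_r(x+re)$. We choose $k=k(r)\to\infty$ with $\delta_k\le r^2$ and show that the functions $J_kv^r$ have the required properties.

We have $J_kv=v$ on every element whose patch consists of elements of $\cT^+$. All other elements have diameter at most $c\delta_k$. For every smooth function $\tilde v$ it follows that
\[
\|v-J_kv^r\|\le c\|v-v^r\|+c\|v-\tilde v\|+c\delta_k\|\nabla\tilde v\|.
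\]
Hence $J_kv^r\to v$ in $L^2(\Om)$.

Let $\psi\in C_c(\R^d)$ be nonnegative with modulus of continuity $m_\psi$. By (F3),
\[
\limsup_{r\to0}\int_\Om\psi\,\phi(\nabla v^r)\dd x\le\int_{\oO}\psi\dd\phi(Dv).
\]
We set $a_T=\|\nabla(v^r-J_kv^r)\|_{L^1(T)}$ and $\psi_T=\max_T\psi$. Since $\phi$ is Lipschitz continuous, it remains to prove that
\begin{equation}\label{eq:goal}
\limsup_{r\to0}\sum_{T\in\cT_k}\psi_Ta_T\le c\int_{\Om^0\setminus R_e}\psi\dd|Dv|.
\end{equation}
Fix $\kappa\in(0,1)$. We take $r<\kappa$ so small that the patch of every $T\in\cT_k$ with $h_T>\kappa r$ consists of elements of $\cT^+$, and we distinguish three groups of elements. The constants below do not depend on $\kappa$.

\emph{Elements with $h_T\le\kappa r$.} By \eqref{eq:SZ} with $l=2$, the sum of the corresponding $a_T$ is at most
\[
c\kappa r\|\nabla^2v^r\|_{L^1(\R^d)}\le c\kappa|Dv|(\R^d).
\]

\emph{Elements with $h_T>\kappa$.} For small $r$ these form a fixed finite set with fixed patches. Since $J_kv=v$ on $T$, \eqref{eq:SZ} with $l=1$ gives $a_T\le c\|\nabla(v^r-v)\|_{L^1(\omega_T)}$. This tends to zero, because $\omega_T\subset\Om^+$ is compact and $|D^sv|(\omega_T)=0$.

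\emph{Elements with $\kappa r<h_T\le\kappa$.} Here we use $a_T\le c\|\nabla v^r\|_{L^1(\omega_T)}$. Let $A_r$ be the set of $x\in\R^d$ for which $B_r(x+re)$ meets an element $T'\in\cT^+$ with $\kappa r/c\le h_{T'}\le c\kappa$. By Fubini's theorem and the finite overlap of patches, this group contributes at most
\[
c\int_{A_r}\psi+m_\psi(c\kappa)\dd|Dv|
\]
to the sum in \eqref{eq:goal}. A point that lies in infinitely many of the sets $A_r$ belongs to $\oO\setminus R_e$. If it belongs to $\Om^+$, then by Lemma~\ref{lem:mesh} it lies in the union $N_\kappa$ of the elements of $\cT^+$ with diameter at most $c\kappa$. By Fatou's lemma the upper limit of the contribution is therefore at most
\[
c\int_{(\Om^0\setminus R_e)\cup N_\kappa}\psi+m_\psi(c\kappa)\dd|Dv|.
\]
Again by Lemma~\ref{lem:mesh}, the sets $N_\kappa$ decrease to the empty set as $\kappa\to0$. Adding the three contributions and letting $\kappa\to0$ proves \eqref{eq:goal}.
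\end{proof}

Different recovery sequences can be used on different Borel sets. The argument is a finite element version of the fundamental estimate in the theory of $\Gamma$-convergence, cf.~\cite{DM}.

\begin{proposition}[Upper bound]\label{prop:upper}
If $v\in V$ and $\sigma$ is attainable for $v$, then
\[
E_\infty\le\phi(Dv)(R)+\sigma(Z)+G(v).
\]
\end{proposition}

\begin{proof}
Let $\sigma^0,\dots,\sigma^n$ be attainable for $v$, with sequences $(v^i_j)_j$. Let $\psi_0,\dots,\psi_n$ be nonnegative Lipschitz functions on $\oO$ with sum one. For each $j$ we choose $k$ with $v^0_j,\dots,v^n_j\in X_k$ and set
\[
v_j=\cI_k\sum_i\psi_iv^i_j=v_j^0+\sum_i\cI_k\big[\psi_i(v^i_j-v^0_j)\big].
\]
The equivalence of norms on affine functions shows that $v_j\to v$ in $L^2(\Om)$. For a fixed point $x\in T\in\cT_k$ we have on $T$ the identity
\[
v_j-\sum_i\psi_i(x)v^i_j=\sum_i\cI_k\big[(\psi_i-\psi_i(x))(v^i_j-v^0_j)\big].
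\]
The gradient of the right-hand side is bounded by $c|T|^{-1}\sum_i\|v^i_j-v^0_j\|_{L^1(T)}$, where $c$ depends on the Lipschitz constants of the $\psi_i$. As $\phi$ is convex and Lipschitz continuous, we obtain
\[
\int_\Om\phi(\nabla v_j)\dd x\le\sum_i\int_\Om\psi_i\,\phi(\nabla v^i_j)\dd x+c\sum_i\|v^i_j-v^0_j\|_{L^1(\Om)}.
\]
Since $E_\infty\le E(v_j)$, it follows that $E_\infty\le\sum_i\int\psi_i\dd\sigma^i+G(v)$.

Given a Borel partition $A^0,\dots,A^n$ of $\oO$, we may choose $\psi_i$ equal to one on a compact subset of $A^i$. The inner regularity of $\sum_i\sigma^i$ then yields
\begin{equation}\label{eq:glue}
E_\infty\le\sum_{i=0}^n\sigma^i(A^i)+G(v).
\end{equation}
Now let $e_1,e_2,\dots$ enumerate $\Z^d$, and let $R^n=\Om^+\cup R_{e_1}\cup\dots\cup R_{e_n}$. We partition $R^n$ into Borel sets $A^i\subset\Om^+\cup R_{e_i}$, $1\le i\le n$, and take $\sigma^i=\sigma_{e_i}$ from Lemma~\ref{lem:recovery}. Then $\sigma^i(A^i)=\phi(Dv)(A^i)$. With $\sigma^0=\sigma$ and $A^0=\oO\setminus R^n$, inequality \eqref{eq:glue} reads
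\[
E_\infty\le\phi(Dv)(R^n)+\sigma(\oO\setminus R^n)+G(v).
\]
The assertion follows for $n\to\infty$.
\end{proof}

\subsection{Identification of the limit}

We pass to a subsequence along which the measures $\phi(\nabla u_k)\dd x$ converge weakly-$*$ to a measure $\mu$ on $\oO$. By (F2),
\begin{equation}\label{eq:lower}
E_\infty=\mu(\oO)+G(u_\infty)\ge\phi(Du_\infty)(R)+\mu(Z)+G(u_\infty).
\end{equation}
The quantity $\mu(Z)$ is unknown at this stage, but it occurs in the upper bound as well and cancels.

\begin{proposition}[Primal convergence]\label{prop:primal}
We have $u_\infty=u$.
\end{proposition}

\begin{proof}
By \eqref{eq:agree} and Lemma~\ref{lem:Z}, the function $w=u_\infty-u$ belongs to $V$ and satisfies $|Dw|(Z)=0$. Lemma~\ref{lem:recovery}, applied to the integrand $|\cdot|$, provides $w_k\in X_\infty$ with $w_k\to w$ in $L^2(\Om)$ and
\[
\limsup_{k\to\infty}\int_\Om\psi|\nabla w_k|\dd x\le c\int_{\oO}\psi\dd|Dw|
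\]
for all continuous $\psi\ge0$. We have $u_k-w_k\to u$ in $L^2(\Om)$ and
\[
\phi(\nabla u_k-\nabla w_k)\le\phi(\nabla u_k)+c|\nabla w_k|.
\]
Hence $\mu+c|Dw|$ is attainable for $u$, and Proposition~\ref{prop:upper} gives
\[
E_\infty\le\phi(Du)(R)+\mu(Z)+G(u).
\]
A comparison with \eqref{eq:lower} shows that
\[
\phi(Du_\infty)(R)+G(u_\infty)\le\phi(Du)(R)+G(u).
\]
The measures $Du_\infty$ and $Du$ coincide on $Z$, so that $\phi(Du_\infty)(Z)=\phi(Du)(Z)$. Thus $E(u_\infty)\le E(u)$, which proves the assertion.
\end{proof}

\begin{proposition}[Convergence of the gap]\label{prop:gap}
If $\phi$ is radially differentiable, then $E_\infty=E(u)$ and $\eta_k\to0$.
\end{proposition}

\begin{proof}
Let $\beta=E_\infty-E(u)\ge0$. Since $u_\infty=u$, inequality \eqref{eq:lower} states that
\[
\mu(Z)\le\phi(Du)(Z)+\beta.
\]
For $0<t<1$ we have $\phi(t\nabla u_k)\le t\phi(\nabla u_k)+\phi(0)$. Hence $t\mu+\phi(0)\dd x$ is attainable for $tu$. As $Z$ has Lebesgue measure zero, we have $\phi(D(tu))(Z)=t\phi(Du)(Z)$, and Proposition~\ref{prop:upper} yields
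\[
E(u)+\beta\le\phi(D(tu))(R)+t\mu(Z)+G(tu)\le E(tu)+t\beta.
\]
Therefore
\[
\beta\le\frac{E(tu)-E(u)}{1-t}.
\]
The singular part of $\phi(D(tu))$ is linear in $t>0$. By radial differentiability and dominated convergence, the function $t\mapsto E(tu)$ is thus differentiable at $t=1$. Its derivative vanishes there because $u$ is minimal. Letting $t\to1$ gives $\beta=0$, and Proposition~\ref{prop:dual} implies that $\eta_k^2\to E_\infty-D_\infty=0$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remarks}
1. For the ROF problem with exact discrete solutions, the last step has a simple form. Differentiating $t\mapsto E(tu_k)$ at $t=1$ gives $E(u_k)=\frac\alpha2(\|g\|^2-\|u_k\|^2)$, so that
\[
\eta_k^2=\frac\alpha2\big(\|\ou_k\|^2-\|u_k\|^2\big).
\]
An excess of total variation in a thin layer therefore always shows up as a difference between $u_k$ and $\ou_k$ in $L^2(\Om)$.\\
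2. The proof uses no maximum principle, no angle condition and no regularity of a dual solution. A single bisection of each marked element is sufficient.
\end{remarks}

\section{Rudin-Osher-Fatemi image denoising}\label{sec:rof}

In this section $\phi(a)=|a|$, so that $K$ is the closed unit ball and $\phi^*=0$.

\subsection{Approximated data}

In \cite{BM} the datum is replaced by its elementwise average $g_k$ on $\cT_k$. The indicators must then account for $g-g_k$, since otherwise they can vanish for every datum with $g_0=0$.

\begin{proposition}\label{prop:data}
Let $d\ge2$. Theorem~\ref{thm:main} remains valid for the ROF problem if $g$ is replaced by $g_k$ in Steps~(1) and~(2) of Algorithm~\ref{alg} and $\|g-g_k\|_{L^2(T)}^2$ is added to $\eta_k(T)^2$.
\end{proposition}

\begin{proof}
The nested projections $g_k$ converge in $L^2(\Om)$ to a function $g_\infty$, and $g_\infty=g$ on $\Om^0$ since $\delta_k\to0$. The functionals for $g_k$ and for $g_\infty$ differ by $o(1)$, uniformly on sets on which $\|v\|$ and $\|\diver q\|$ are bounded. Hence $u_k$ and $p_k$ satisfy Step~(1) for the datum $g_\infty$ with another null sequence of tolerances, and Lemma~\ref{lem:limits} applies.

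The proof of Lemma~\ref{lem:ind} shows that the largest modified indicator tends to zero. It follows that $g$ is constant on every $T\in\cT^+$. Thus $g_\infty=g$, and the original indicators tend to zero on every $T\in\cT^+$. This is all that Sections~\ref{sec:dual} and~\ref{sec:primal} use. Finally, the squares of the modified and the original estimator differ by $o(1)$ because $g_k\to g$.
\end{proof}

\subsection{Dirichlet boundary conditions}

For homogeneous Dirichlet conditions the functions in $X_k$ vanish on $\partial\Om$, and no boundary condition is imposed in $Y_k$. We extend all functions by zero and use the relaxed energy $E(v)=|Dv|(\oO)+G(v)$, which contains the boundary integral of $|v|$.

\begin{proposition}\label{prop:dirichlet}
Let $d\ge2$. Theorem~\ref{thm:main} and Proposition~\ref{prop:data} remain valid for the ROF problem with homogeneous Dirichlet conditions on $\partial\Om$.
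\end{proposition}

\begin{proof}
Formula (F1) now holds with $q\in C^\infty(\oO;K)$. These fields are dense among the $K$-valued fields of $H(\diver;\Om)$, as one sees by a partition of unity, local translations and mollification. This gives weak duality.

We include in the definition of $V$ that $v=0$ on $\partial\Om\cap\Om^+$. Then $u_\infty\in V$, and every $v\in V$ still satisfies $|D^sv|(\Om^+)=0$. Sections~\ref{sec:alg} and~\ref{sec:dual} apply with integrals against $Du_\infty$ taken over $\oO$. Lemma~\ref{lem:Z} also holds for the boundary part of $Dw$. Indeed, $\partial\Om$ is flat near $\cH^{d-1}$-almost every boundary point, and the half-space in (F4) is then the inner one. It remains to enforce the boundary condition in Lemma~\ref{lem:recovery}.

Let $J_k^0$ be obtained from $J_k$ by setting the values at boundary nodes to zero. The convergence $J_k^0v^r\to v$ in $L^2(\Om)$ follows as before, with $\tilde v\in C_c^\infty(\Om)$. Let $J_k'$ be the variant of $J_k$ that uses boundary sides to define the values at boundary nodes \cite{SZ}. It is a local projection and satisfies the second estimate in \eqref{eq:SZ}, so that \eqref{eq:goal} holds for it. Moreover,
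\begin{equation}\label{eq:bdy}
\|\nabla(J_k'-J_k^0)v^r\|_{L^1(T)}\le c\|v^r\|_{L^1(\partial\Om\cap\omega_T)}.
\end{equation}

Let $\Gamma_e$ be the closed set obtained from $\partial\Om$ by removing the points near which $\partial\Om$ is flat with an outer normal $n$ satisfying $e\cdot n\le-1$. On compact subsets of $\partial\Om\setminus\Gamma_e$ we have $v^r=0$ for small $r$. For any $y\in\partial\Om$ the function $v$ vanishes on a fixed fraction of $B_{cr}(y)$, so that Poincar\'e's inequality gives
\[
|v^r(y)|\le cr^{1-d}|Dv|(B_{cr}(y)).
\]
By Fubini's theorem the measures $|v^r|\,\cH^{d-1}|_{\partial\Om}$ are bounded, and their weak-$*$ accumulation points are at most $c|Dv|\big|_{\Gamma_e}$. The set $\Gamma_e\cap R_e$ contains no flat boundary point, and $|Dv|(\partial\Om\cap\Om^+)=0$. The accumulation points are therefore at most $c|Dv|\big|_{\Om^0\setminus R_e}$.

Consequently, the right-hand side of \eqref{eq:bdy} tends to zero for the finitely many elements with $h_T>\kappa$. For the other elements we use $\psi_T\le\psi+m_\psi(c\kappa)$ on $\omega_T$. Summing and letting $r\to0$ and then $\kappa\to0$ proves \eqref{eq:goal} for $J_k^0$. The remaining arguments are unchanged.
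\end{proof}

\subsection{Convergence to a wrong limit}

We return to natural boundary conditions. In the following example the dual problem is solved exactly on the initial mesh and there is no data oscillation. The primal approximations place the jump on a wrong line, and almost the whole gap is located on that line.

\begin{theorem}[Failure of convergence]\label{thm:counter}
Let $0<\theta<1$, $\alpha=1$ and $\Om=(-1,1)^d$. In each of the following cases there are an initial triangulation and an elementwise constant datum $g$ for which the exact discrete solutions $u_k$ converge in $L^2(\Om)$ to a function $u_*\ne u$, and $\eta_k$ has a positive limit.
\begin{itemize}
\item[(i)] The dimension is $d=1$, marked intervals are bisected, and $\cM_k$ is a minimal set satisfying \eqref{eq:bulk} that consists of the elements with the largest indicators.
\item[(ii)] The dimension is $d=2$, newest vertex bisection is used, and the $\cM_k$ are suitably chosen sets that satisfy \eqref{eq:bulk} and whose cardinalities exceed the minimal ones at most by a factor independent of $k$.
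\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: The datum.} Let $H$ be the reciprocal of an integer, $\ell=4H$ and $s=\sqrt\ell$, where $H$ is so small that $12s<\min\{\theta,1-\theta\}$. The functions in this step depend only on $x_1$.

Let $\xi$ be continuous and affine on $[-1,0]$, $[0,\ell]$ and $[\ell,1]$, with $\xi(\pm1)=0$, $\xi(0)=1/4$ and $\xi(\ell)=(1+s)/4$. Its slopes are $1/4$, $1/(4s)$ and $-1/(4(1-s))$. With the hat function $\Lambda(x_1)=\max\{0,1-|x_1|/H\}$ we define
\[
\zeta(x_1)=\Lambda(x_1)+(1+\xi(\ell))\Lambda(x_1-\ell),\qquad
u_*=\begin{cases}1/4,&x_1<0,\\ 1/(4s),&x_1>0,\end{cases}
\]
and $g=u_*-\zeta'$.

The function $\pi=\zeta-\xi$ is affine between consecutive points of $H\Z$. It equals $3/4$ at $0$ and $1$ at $\ell$. Its other nodal values lie in $[-3/8,0]$, and $\pi(\pm1)=0$. The field $p$ with first component $\pi$ and no other component is thus admissible. The function $g+\diver p=u_*-\xi'$ is zero for $x_1<\ell$ and a positive constant for $x_1>\ell$. Since $\pi(\ell)=1$, its energy equals $D(p)$. Hence
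\[
u=u_*-\xi',\qquad E(u)=D(p).
\]

The coarse mesh consists of the intervals of length $H$ if $d=1$. If $d=2$ it consists of the squares of side $H$, each halved along a diagonal that serves as refinement edge. On all its refinements we have $p\in Y_k^K$. Every discrete maximizer therefore satisfies $D(p_k)=E(u)$ and $\ou_k=u$.

The jump of $u_*$ has height $J=(1-s)/(4s)$, and we compute
\begin{align*}
\gamma&:=E(u_*)-E(u)=2^{d-1}J(1-\pi(0))+\frac12\|u_*-u\|^2\ge\frac{2^{d-1}}{32s},\\
\frac12\|u_*-u\|^2&=\frac{2^{d-1}}{32}\Big(2+\frac{1+s}{1-s}\Big)\le5s\gamma.
\end{align*}

\emph{Step 2: The discrete minimizers.} Integration by parts and $\zeta(0)=1$ give, for $v\in X_k$,
\[
E(v)-E(u_*)=\int_\Om|\nabla v|-\zeta\,\partial_1v\dd x+\frac12\|v-u_*\|^2.
\]
Suppose that no coarse element in $\{x_1\ge3H\}$ has been refined. The mean of $\zeta$ on such an element is at most $\frac23\cdot\frac{11}8=\frac{11}{12}$. For $x_1\le3H$ we have $0\le\zeta\le1-|x_1|$.

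Suppose also that $X_k$ contains the continuous function that equals $u_*$ outside a strip of width $h\le H$ adjacent to $\{x_1=0\}$ and is affine in $x_1$ inside. Comparison with this function yields
\begin{equation}\label{eq:pin}
\frac1{12}\int_\Om|x_1||\nabla u_k|\dd x+\frac12\|u_k-u_*\|^2\le E(u_k)-E(u_*)\le c_0h,
\end{equation}
where $c_0$ depends only on $H$. In particular, $\gamma\le\eta_k^2\le\gamma+c_0h$. For small $h$ we also have
\begin{equation}\label{eq:small}
\frac12\|u_k-\ou_k\|^2\le6s\gamma.
\end{equation}
It remains to show that the markings in (i) and (ii) keep $\{x_1\ge3H\}$ unrefined while $h\to0$.

\emph{Step 3: The case $d=1$.} We call the two elements adjacent to the origin central, and we let $h$ be the smaller of their lengths. The initial mesh is obtained from the coarse one by bisecting the central elements sufficiently often. We show that only central elements are ever marked, which implies $h\to0$.

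Let $\zeta_k(x)=\int_{-1}^xu_k-g\dd y$, and let $\lambda_T$ be its mean on $T$. The discrete optimality condition states that $\zeta_k(1)=0$, $|\lambda_T|\le1$ and $\lambda_Tu_k'=|u_k'|$ on $T$. We have
\[
\zeta_k(x)=\zeta(x)+\int_{-1}^xu_k-u_*\dd y.
\]
By \eqref{eq:pin}, $|\zeta_k-\zeta|<1/12$ for small $h$. Hence $\lambda_T>-1$ for all $T$, and $\lambda_T<1$ outside $[-H,H]$.

Estimate \eqref{eq:pin} also shows that $\|u_k'\|_{L^1(\Om)}=J+O(h^{1/2})$. Therefore
\[
\|u_k-u_*\|_{L^\infty(\Om)}\le2J+O(h^{1/2})<1/H,
\]
and $\zeta_k$ is strictly increasing on $[-H,0]$ and strictly decreasing on $[0,H]$. Since $\lambda_T\le1$ on the central elements, we conclude that $|\lambda_T|<1$ and $u_k'=0$ on all other elements.

By \eqref{eq:small}, the squared indicators of the noncentral elements sum to at most $6s\eta_k^2$. Since $6s<1/4$, the largest indicator is central. If it does not satisfy \eqref{eq:bulk} by itself, then the other central element carries more than $(1-\theta-6s)\eta_k^2>6s\eta_k^2$. It thus has the second largest indicator, and the two central elements together satisfy \eqref{eq:bulk}. This proves~(i).

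\emph{Step 4: The case $d=2$.} Fix an integer $m\ge2$, and set $h_j=2^{-j}H$ and $m_j=\min\{j+2,m\}$. Starting from the coarse mesh, we mark in the steps $k=2j$ and $k=2j+1$ all elements in the strip $S_j=\{|x_1|\le m_jh_j\}$.

We claim that before step $2j$ the larger strip $\{|x_1|\le(m_j+1)h_j\}$ consists of squares of side $h_j$ that are halved along their refinement edges. This holds for $j=0$. If it holds for $j$, then step $2j$ creates no hanging nodes. Step $2j+1$ creates hanging nodes only on the two lines bounding $S_j$. They are removed by bisecting, in each adjacent square, the diagonal and the side on that line. Afterwards $S_j$ consists of halved squares of side $h_{j+1}$. Since $m_{j+1}+1\le2m_j$, the claim holds for $j+1$. In particular, no element in $\{x_1\ge3H\}$ is ever refined, and \eqref{eq:pin} holds with $h=h_j$.

For large $j$, estimates \eqref{eq:pin} and \eqref{eq:small} give
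\[
\sum_{T\notin\cM_k}\eta_k(T)^2\le2\int_{\Om\setminus S_j}|\nabla u_k|\dd x+6s\gamma\le\frac{24c_0}m+6s\gamma.
\]
We choose $m$ so large that the right-hand side is at most $(1-\theta)\gamma$. Then \eqref{eq:bulk} holds for all large $k$.

Finally, let $\cM$ be any set that satisfies \eqref{eq:bulk}. Since $u_*$ is constant on each element, an inverse estimate gives $\int_T|\nabla u_k|\dd x\le c\|u_k-u_*\|_{L^2(T)}$. With \eqref{eq:pin} and \eqref{eq:small} we find
\[
(\theta-6s)\gamma\le2\sum_{T\in\cM}\int_T|\nabla u_k|\dd x\le c\,(h_j\,\#\cM)^{1/2}.
\]
Hence $\#\cM_k\le16m/h_j\le c\,\#\cM$. Taking a sufficiently late mesh as the initial triangulation proves~(ii).
\end{proof}

\begin{remarks}
1. The sets in (ii) violate \eqref{eq:mark}. The layer carries most of the gap, but it is shared among a growing number of elements. For large $k$ the largest indicators therefore lie elsewhere, and a set of minimal cardinality cannot ignore them all.\\
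2. In (i) condition \eqref{eq:mark} holds. The layer consists of at most two elements, so that Lemma~\ref{lem:ind} fails.
\end{remarks}

\section{Conclusion}

In two and more dimensions, adaptive refinement driven by the primal-dual gap converges for the ROF problem with arbitrary square integrable data. It suffices to refine an element with a nearly maximal indicator in every step, to let the solver tolerances tend to zero, and to account for any data approximation in the indicators. Both discrete solutions are needed in the proof: the dual approximations determine the minimizer, and their difference from the primal approximations exposes layers that are misplaced or underresolved. The counterexamples show that refining a fixed share of the gap, with a nearly minimal number of elements, need not make the gap tend to zero. Rates of convergence for this algorithm, which are not addressed here, will therefore require more than the bulk criterion.

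\end{document}
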